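\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\re}{Re}

\title{On Provable Limits of Muon in Federated Learning:\\ Tight Communication Complexity with $q$ Momentum Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedMuon runs Muon on every worker and periodically averages the models and momenta. Zhang and Gao proved that it finds an $\epsilon$-stationary point in $O(\epsilon^{-3})$ communication rounds. We determine how far this can be improved by tuning, or by replacing the momentum with another weighted average of past gradients. For matrices with $n$ columns, smoothness $L$, initial gap $\Delta$ and heterogeneity $\delta$, the best momentum computable with $q$ buffers needs
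\[
\Theta\Big(\frac{nL\Delta}{\epsilon^2}\Big(\frac{\delta}{\epsilon}\Big)^{1/q}\Big)
\]
rounds as $\epsilon\to0$, with constants depending only on $q$. This holds under bounded variance and under heavy-tailed noise. If newer gradients never weigh less than older ones, as in Nesterov momentum and in mixtures of moving averages, extra buffers do not help and the answer is $\Theta(nL\Delta\delta/\epsilon^3)$. The upper bounds are attained by moving averages connected in series.
\end{abstract}

\section{Introduction}
Muon \cite{jordan} updates a matrix variable along the polar factor of its momentum. If $M\in\R^{m\times n}$ has compact singular value decomposition $U\Sigma V^T$, the direction is
\begin{equation}
\msign(M)=UV^T,\qquad \msign(0)=0 .
\end{equation}
Zhang and Gao \cite{zg} proposed FedMuon, in which $K$ workers run Muon with learning rate $\eta$ and momentum coefficient $\beta$, and average their models and momenta every $\tau$ steps. They showed that it converges with linear speedup, without clipping, control variates or knowledge of the problem parameters.

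Three terms of their bound govern communication: the optimization error $\Delta/(\eta T)$, the momentum lag $nL\eta/\beta$, and the momentum consensus error $\sqrt n\beta\tau\delta$. Their product is $n^{3/2}L\Delta\delta\,\tau/T$, so no tuning of that bound gives fewer than order $n^{3/2}L\Delta\delta/\epsilon^3$ rounds. The last two terms express a conflict. The momentum must react quickly to follow the gradient, and slowly to ignore what one worker has seen since the last communication. \textbf{Is this conflict real, and how much of it can a better momentum remove?}

We answer both questions with matching bounds. Write $N=L\Delta/\epsilon^2$.
\begin{itemize}
\item Every momentum whose weights do not increase with the age of the gradient needs $\Omega(nN\delta/\epsilon)$ rounds. FedMuon attains this, which is a factor $\sqrt n$ better than its known bound.
\item Every momentum with $q$ buffers needs $\Omega(nN(\delta/\epsilon)^{1/q})$ rounds, and a cascade of $q$ moving averages attains this. Order $\log(1/\epsilon)$ buffers are necessary and sufficient for $O(\epsilon^{-2})$ rounds.
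\item With the parameter-free learning rate of \cite{zg}, the cascade keeps their convergence rate and linear speedup. The number of rounds drops from order $(KT)^{3/4}$ to order $(KT)^{1/2+1/(4q)}$.
\end{itemize}
Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Communication rounds for small $\epsilon$ and noise with a bounded $p$-th moment, $p\in(1,2]$. Here $N=L\Delta/\epsilon^2$ and $q$ is fixed.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textbf{Momentum} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Moving average \cite[Cor.~5.8]{zg} & $O(\epsilon^{-3p/(2p-2)})$ & --\\
Moving average, \cite[Thm.~5.5]{zg} retuned & $O(n^{3/2}N\delta/\epsilon)$ & --\\
\midrule
Nonincreasing weights (this paper) & $O(nN\delta/\epsilon)$ & $\Omega(nN\delta/\epsilon)$\\
$q$ buffers (this paper) & $O(nN(\delta/\epsilon)^{1/q})$ & $\Omega(nN(\delta/\epsilon)^{1/q})$\\
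\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Federated Optimization}
Periodic averaging of both model and momentum was analyzed for SGD in \cite{yu}. DES-LOC and MT-DAO \cite{desloc,mtdao} show that slow momenta tolerate rare synchronization, and MT-DAO mixes several moving averages in parallel. These works give upper bounds. Two moving averages in series were used in \cite{ftr} to improve error feedback, and our cascade extends that device.

Methods that treat the communication steps specially can reach $O(\epsilon^{-2})$ rounds. Examples are minibatch SGD, SCAFFOLD \cite{scaffold} and the parameter-free method NBCLT \cite{nbclt}. We study the design of \cite{zg}, where the local optimizer is the same at every step and the server only averages its state.

\subsection{Muon}
For a single machine, tight sample complexities under heavy-tailed noise appear in \cite{hubler,zhanglin}, and a lower bound for Muon with fixed parameters appears in \cite{tao}. They do not concern communication. The closest negative result is due to Takezawa et al.\ \cite{takezawa}, who show that local Muon can fail to converge when the momenta are never averaged. Similarly, \cite{suda} shows that orthogonalizing before averaging can destroy linear speedup. Neither example gives a round lower bound for FedMuon, which averages its momenta and does converge. We know of no earlier such bound, even for $q=1$.

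\section{Problem Setup}
\subsection{Problem Definition}
The goal is to minimize $f=\frac1K\sum_{k=1}^Kf^{(k)}$ over $\R^{m\times n}$, where $m\ge n$ and worker $k$ samples gradients of $f^{(k)}$. All workers start at $X_0$. A bar denotes an average over workers. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. Following \cite{zg}, a run of $T$ steps is \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:crit}
\mathcal G_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar X_t)\|\le\epsilon .
\end{equation}
Positive constants $c,C$ are absolute, and $c_q,C_q$ depend only on $q$. They may change from line to line.

\subsection{Assumption}
We use the assumptions of \cite{zg}.
\begin{assumption}
Each $\nabla f^{(k)}$ is $L$-Lipschitz, and $f(X_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}
Samples are independent across workers and steps. Stochastic gradients are unbiased, and $\E\|\nabla f^{(k)}(X;\xi)-\nabla f^{(k)}(X)\|^p\le\sigma^p$, where $p\in(1,2]$.
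\end{assumption}
\begin{assumption}
For all $X$, $\frac1K\sum_k\|\nabla f^{(k)}(X)-\nabla f(X)\|^2\le\delta^2$.
\end{assumption}
An \emph{instance} is a problem satisfying these assumptions. The number of rows $m$ is unrestricted, since it appears neither in the upper bounds of \cite{zg} nor in ours.

\section{Algorithm}
A \emph{kernel} is a sequence of weights $w_0,w_1,\ldots\ge0$ with sum one. Put
\[
H(s)=\sum_{j<s}w_j,\qquad \mu=\sum_jjw_j .
\]
FedMuon with kernel $w$ performs the steps
\[
Y^{(k)}_{t+1}=X^{(k)}_t-\eta\msign(M^{(k)}_t),\qquad G^{(k)}_t=\nabla f^{(k)}(Y^{(k)}_t;\xi^{(k)}_t),
\]
with $Y^{(k)}_0=X_0$. Here $X^{(k)}_t=\bar Y_t$ if $\tau$ divides $t$, and $X^{(k)}_t=Y^{(k)}_t$ otherwise. With $s=t\bmod\tau$, the momentum is
\begin{equation}\label{eq:M}
M^{(k)}_t=\begin{cases}\sum_{j\ge0}w_jG^{(k)}_{t-j},&t<\tau,\\[2pt]
\sum_{j<s}w_jG^{(k)}_{t-j}+\sum_{j\ge s}w_j\bar G_{t-j},&t\ge\tau .\end{cases}
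\end{equation}
Negative times are read as time $0$, so $M_0^{(k)}=G_0^{(k)}$. The kernel $w_j=\beta(1-\beta)^j$ gives exactly the algorithm of \cite{zg}.

We consider two families of kernels. The family $\mathcal W_\downarrow$ consists of the nonincreasing kernels. It contains sliding windows, Nesterov momentum, and all convex combinations of the current gradient and exponential moving averages.

The family $\mathcal W_q$ consists of the kernels \emph{with $q$ buffers}. These satisfy $w_j=\mathbf c^TA^{j-1}\mathbf b$ for $j\ge1$, where $\mathbf b,\mathbf c\in\R^q$ and $A\in\R^{q\times q}$ has spectral radius below one. Such a momentum is computed from a stack $S_t$ of $q$ matrices by
\[
M_t=\mathbf c^TS_{t-1}+w_0G_t,\qquad S_t=AS_{t-1}+\mathbf bG_t .
\]
Averaging $S_t$ and $M_t$ replaces every past gradient by its mean over the workers, which gives \eqref{eq:M}. Algorithm~\ref{alg} is the member of $\mathcal W_q$ used for our upper bounds. It sends $q+1$ matrices per round.

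\begin{algorithm}[ht]
\caption{Cascaded FedMuon (worker $k$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\beta_1,\dots,\beta_q\in(0,1]$, $\tau\ge1$.
\STATE $X\gets X_0$; \ $S_1,\dots,S_q\gets\nabla f^{(k)}(X_0;\xi^{(k)}_0)$
\FOR{$t=1,\dots,T$}
\STATE $X\gets X-\eta\msign(S_q)$; \ $S_0\gets\nabla f^{(k)}(X;\xi^{(k)}_t)$
\STATE $S_l\gets(1-\beta_l)S_l+\beta_lS_{l-1}$ for $l=1,\dots,q$, in this order
\STATE If $\tau$ divides $t$, average $X,S_1,\dots,S_q$ over the workers
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{Lower Bounds Under Heterogeneity}
Given $w,\eta,\tau$, let $T^*$ be the supremum of all $T$ such that some instance \emph{with exact gradients} has $\|\nabla f(\bar X_t)\|>\epsilon$ for every $t<T$. Any horizon that is $\epsilon$-accurate on all instances is at least $T^*$.

\begin{theorem}\label{thm:lower}
Let $n,K\ge3$ and $\delta\ge5\epsilon$. The following hold for every $\eta>0$.
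\begin{enumerate}
\item[(a)] If $w\in\mathcal W_\downarrow$, $\tau\ge16$ and $N\ge C$, then $T^*/\tau\ge c\,nN\delta/\epsilon$.
\item[(b)] If $w\in\mathcal W_q$, $\tau\ge16(q+1)$ and $N\ge C_q$, then $T^*/\tau\ge c_q\,nN(\delta/\epsilon)^{1/q}$.
\item[(c)] If $w\in\mathcal W_q$, $\tau\ge16(q+1)$ and $N\ge Cq$, then $T^*/\tau\ge c\sqrt n\,N(\delta/\epsilon)^{1/q}$.
\end{enumerate}
\end{theorem}
Part (c) gives up a factor $\sqrt n$ in exchange for a constant that is uniform in $q$.

\subsection{Convergence Rate Under Heavy-Tailed Noise}
\begin{theorem}\label{thm:upper}
Let $q\ge1$ and $\epsilon\le\min\{\delta,L\Delta/(\delta+\sigma)\}$. Algorithm~\ref{alg} can be tuned to be $\epsilon$-accurate on every instance with at most $C\,nN(\delta/\epsilon)^{1/q}$ rounds.
\end{theorem}

This tuning minimizes rounds and uses many local steps. The next result lowers the number of rounds without adding steps.

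\begin{theorem}\label{thm:free}
Let $T\ge K^3$. Run Algorithm~\ref{alg} with $\eta=K^{1/4}T^{-3/4}$, all $\beta_l$ equal to $\beta=(K/T)^{1/2}$, and $\tau=\lfloor(KT)^{-1/(4q)}/\beta\rfloor$. Then $T/\tau\le2(KT)^{\frac12+\frac1{4q}}$ and
\[
\mathcal G_T\le C\left(\frac{\Delta+qnL+q\sqrt n(\delta+\sigma)}{(KT)^{1/4}}+\frac{\sqrt n\,\sigma}{(KT)^{\frac{p-1}{2p}}}\right).
\]
\end{theorem}

\begin{remark}
(\textbf{Parameter-Free Tuning}) These values of $\eta$ and $\beta$ are those of \cite{zg}, and only $\tau$ is larger. For $p=2$, a second buffer lowers the number of rounds from $O(\epsilon^{-3})$ to $O(\epsilon^{-5/2})$, while $T=O(1/(K\epsilon^4))$ is unchanged.
\end{remark}

\subsection{Optimal Communication Complexity}
For a family $\mathcal W$, let $\mathcal R(\mathcal W)$ be the least $\lceil T/\tau\rceil$ over all $w\in\mathcal W$, $\eta>0$ and $\tau,T\ge1$ that are $\epsilon$-accurate on every instance.

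\begin{corollary}\label{cor}
Fix $n,K\ge3$, $L,\Delta,\delta,\sigma>0$ and $p\in(1,2]$. For each $q$ and all sufficiently small $\epsilon$,
\begin{gather*}
c\,\frac{nL\Delta\delta}{\epsilon^3}\le\mathcal R(\mathcal W_\downarrow)\le C\,\frac{nL\Delta\delta}{\epsilon^3},\\
c_q\,\frac{nL\Delta}{\epsilon^2}\Big(\frac\delta\epsilon\Big)^{1/q}\le\mathcal R(\mathcal W_q)\le C\,\frac{nL\Delta}{\epsilon^2}\Big(\frac\delta\epsilon\Big)^{1/q}.
\end{gather*}
If $q$ may depend on $\epsilon$, then $\mathcal R(\mathcal W_q)=O(\epsilon^{-2})$ if and only if $q=\Omega(\log(1/\epsilon))$.
\end{corollary}

\section{Sketch of the Proof}
This section states the main lemmas. Complete proofs are in the appendices.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
The first lemma, an inequality of Tur\'an type \cite{turan}, limits how well $q$ buffers can ignore recent gradients.

\begin{lemma}\label{lem:growth}
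(\textbf{Growth of the Weights}) If $w\in\mathcal W_q$ and $t\ge s\ge q+1$, then $H(t)\le(22t/s)^qH(s)$.
\end{lemma}

Let $\nu=\min\{s:H(s)>0\}$. Then $\nu=1$ on $\mathcal W_\downarrow$, and $\nu\le q+1$ on $\mathcal W_q$ by Lemma~\ref{lem:growth}. Each part of Theorem~\ref{thm:lower} therefore provides
\begin{equation}\label{eq:standing}
n,K\ge3,\qquad\delta\ge5\epsilon,\qquad\tau\ge16\nu,\qquad N\ge C\nu,
\end{equation}
which we assume in the next three lemmas. Put $r=\lfloor(n-1)/2\rfloor\ge n/4$ and $h=\eta\sqrt r$.

\begin{lemma}\label{lem:long}
(\textbf{Long Rounds}) If $\eta\tau\ge256\epsilon/(rL)$, then $T^*=\infty$.
\end{lemma}

In that case the workers move so far apart that averaging can undo all their progress. In the opposite case, define $W=\lceil256\epsilon/(Lh)\rceil$ and $T_0=\Delta/(\eta\epsilon)$. Then
\begin{equation}\label{eq:W}
\tau\le W\le\frac{512\epsilon}{Lh},\qquad T_0=\frac{\sqrt rN\epsilon}{Lh}\ge\frac{\sqrt rNW}{512}.
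\end{equation}
Smoothness allows the gradient to change by order $\epsilon$ within $W$ steps.

\begin{lemma}\label{lem:mask}
(\textbf{Masking}) If $\eta\tau<256\epsilon/(rL)$, then for every kernel
\[
T^*\ge c\,T_0\max\Big\{1,\ \frac{\sqrt r\,\delta\,H(\lfloor\tau/8\rfloor)}{\epsilon\,H(2W)}\Big\}.
\]
\end{lemma}

Here a majority of the workers drags $r$ columns uphill. The ascent pays for a constant gradient component in another column. After normalization, this component drowns out the useful part of that column's momentum.

These three lemmas give (a) and (c). For (b) we also need the following dichotomy, which is in the spirit of Bode's gain--phase relation \cite{bode}.

\begin{lemma}\label{lem:phase}
(\textbf{Phase Lag}) Let $\eta\tau<256\epsilon/(rL)$, $w\in\mathcal W_q$ and $N\ge C_q$. For every integer $U\in[q+1,W]$,
\[
T^*\ge c_q\,rNU\qquad\text{or}\qquad H(2W)\le C_q\frac WUH(U).
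\]
\end{lemma}

If $H$ grows much faster than linearly, there is a rotating gradient that the momentum trails by an obtuse angle. Muon then climbs in $r$ columns at once.

\subsection{Proof Sketch of Theorems~\ref{thm:upper} and~\ref{thm:free}}
The next lemma extends the error bounds of \cite{zg} to an arbitrary kernel.

\begin{lemma}\label{lem:track}
(\textbf{Tracking Error}) Let $\alpha=1-1/p$ and $\mathcal E=\frac1{TK}\sum_{t<T}\sum_k\E\|M^{(k)}_t-\nabla f(\bar X_t)\|$. Then
\[
\mathcal E\le\Big(\sqrt nL\eta+\frac{\delta+\sigma}T\Big)(\tau+\mu)+\delta H(\tau)+3\sigma\|w\|_\infty^\alpha\big(K^{-\alpha}+H(\tau)^{1/p}\big).
\]
\end{lemma}

A cascade with equal coefficients has $\mu\le q/\beta$ and $H(\tau)\le(\beta\tau)^q$. The lag grows by a factor $q$, while the factor $\beta\tau$ in the consensus error is raised to the power $q$. This gives Theorem~\ref{thm:free}.

For Theorem~\ref{thm:upper}, we make the last buffer $\sqrt n$ times slower than the others. We treat $\|M\|_*$ as a kinetic energy, as \cite{lion,chenmuon} do on a single machine. Averaging makes this energy jump, so we compare each local step with the same local step of the previous round. The heterogeneous terms nearly cancel in this comparison.

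\section{Conclusion}
The exponent $3$ for FedMuon is the case $q=1$ of the sharp exponent $2+1/q$, and the optimal dependence on $n$ is linear. Improving on the exponent $3$ requires a momentum that gives some newer gradients less weight than older ones. Our lower bounds assume a constant learning rate, fixed nonnegative weights, exact orthogonalization and the initialization of \cite{zg}, and one construction needs many rows. Signed weights and square matrices remain open, as does the question of whether $c_q$ can be made absolute.

\appendix
\section{Lower Bound Analysis}
Throughout this appendix, $\gamma=2\epsilon$ and $X_0=0$. The constructions assume \eqref{eq:standing}.

\paragraph{Reduction to three blocks.}
For column vectors $u,v$ and a scalar $z$, form the block-diagonal matrix
\[
\operatorname{diag}\big(u,\ r^{-1/2}I_r\otimes v,\ r^{-1/2}zI_r\big).
\]
It has $2r+1\le n$ columns, and we pad it with zeros to size $m\times n$. This map is a linear isometry. We extend a function of $(u,v,z)$ to all matrices by orthogonal projection, which preserves the assumptions.

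The map $\msign$ acts block by block, and $\msign(I_r\otimes v)=I_r\otimes v/\|v\|$ for $v\neq0$. Thus each of $u,v,z$ moves opposite to its own momentum. The step length is $\eta$ for $u$, and $h$ for $v$ and for $z$. A block with zero momentum stays fixed.

\subsection{Prescribing the Gradients}
The following interpolation result is known \cite{azagra,drori}. We include a proof of the form we need.

\begin{lemma}\label{lem:interp}
Suppose finitely many triples $(x_i,g_i,f_i)$ satisfy, for all $i,j$,
\[
\|g_j-g_i\|\le\tfrac L8\|x_j-x_i\|,\qquad|f_j-f_i-\langle g_i,x_j-x_i\rangle|\le\tfrac L8\|x_j-x_i\|^2 .
\]
Then some $L$-smooth $f$ has $f(x_i)=f_i$, $\nabla f(x_i)=g_i$ and $f\ge f_*:=\min_i(f_i-\|g_i\|^2/(2L))$.
\end{lemma}
\begin{proof}
Let $Q_i^\pm(x)=f_i+\langle g_i,x-x_i\rangle\pm\frac L2\|x-x_i\|^2$. With $a=\|x-x_i\|$ and $b=\|x-x_j\|$,
\[
Q_j^+(x)-Q_i^-(x)\ge\tfrac L2(a^2+b^2)-\tfrac L8(a+b)^2-\tfrac L8(a+b)b\ge0 .
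\]
Let $Z$ be the convex envelope of $\min_jQ_j^++\frac L2\|\cdot\|^2$, and put $f=Z-\frac L2\|\cdot\|^2$. Both $Q_i^-+\frac L2\|\cdot\|^2$ and $f_*+\frac L2\|\cdot\|^2$ are convex minorants of that function. Hence $Q_i^-\le f\le Q_i^+$ and $f\ge f_*$, which gives the values, the gradients and the lower bound.

The inequality $Z(x+e)+Z(x-e)-2Z(x)\le2L\|e\|^2$ holds because it is true for each quadratic and passes to minima and convex envelopes. Since $Z$ is convex, the second differences of $f$ are at most $L\|e\|^2$ in absolute value. Therefore $f$ is $L$-smooth.
\end{proof}

By using $z$ as a clock, we can prescribe the other gradients as functions of time.

\begin{lemma}\label{lem:stream}
Let $g_t=(g^u_t,g^v_t)$, $0\le t<T$, satisfy
\[
\epsilon<\|g_t\|\le\tfrac12\sqrt{L\Delta},\qquad\|g_{t+1}-g_t\|\le Lh/16 .
\]
Let $D^{(1)},\dots,D^{(K)}$ lie in the $v$-block, with mean zero and mean square at most $\delta^2$. Assume that all $D^{(k)}$ vanish or that $g^v_t$ is constant. Feed $G^{(k)}_t=g_t+D^{(k)}$ to the algorithm, and let $y^{(k)}_t$ be the resulting query points in the $(u,v)$-space. Define
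\[
\phi_t=\sum_{i<t}\langle g_i,\bar y_{i+1}-\bar y_i\rangle,\qquad\phi^{(k)}_t=\phi_t+\langle g_t,y^{(k)}_t-\bar y_t\rangle .
\]
If $\phi^{(k)}_t\ge-\Delta/2$ for all $k$ and $t<T$, then $T^*\ge T$.
\end{lemma}
\begin{proof}
For $y\in\{\bar y_t,y^{(1)}_t,\dots,y^{(K)}_t\}$, assign to the point $(y,ht)$ the gradient $(g_t,0)$ and the value $\phi_t+\langle g_t,y-\bar y_t\rangle$. All these values are at least $-\Delta/2$.

Points $(y,hs)$ and $(y',ht)$ are at distance at least $h|t-s|$, so the gradient condition of Lemma~\ref{lem:interp} holds. Their Taylor remainder is
\[
\big(\phi_t-\phi_s-\langle g_s,\bar y_t-\bar y_s\rangle\big)+\langle g_t-g_s,y'-\bar y_t\rangle .
\]
The last term vanishes, because workers can differ only in a block where $g_t$ is constant. The first is, up to sign, a sum of $|t-s|$ terms $\langle g_i-g_s,\bar y_{i+1}-\bar y_i\rangle$. Each has absolute value at most $(Lh|t-s|/16)\cdot2h$, so the second condition holds too.

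Add the linear function $-a_0z$ to the data, which changes neither condition. For small $a_0>0$, all values are at least $-3\Delta/4$ and all squared gradient norms are at most $L\Delta/2$. Lemma~\ref{lem:interp} gives an $L$-smooth $f\ge-\Delta$ with $f(0)=0$. Set $f^{(k)}=f+\langle D^{(k)},\cdot\rangle$.

By induction on $t$, the $z$-momentum equals $-a_0$ and worker $k$ queries $(y^{(k)}_t,ht)$. Hence $\|\nabla f(\bar X_t)\|\ge\|g_t\|>\epsilon$ for $t<T$.
\end{proof}

The choice $g_t=(\gamma,0)$ and $D^{(k)}=0$ gives $\phi_t=-\eta\gamma t$. Therefore
\begin{equation}\label{eq:linear}
T^*\ge T_0/4 .
\end{equation}

\subsection{Proofs of the Four Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For $j\ge1$ we have $H(j)=1-\mathbf c^TA^{j-1}(I-A)^{-1}\mathbf b$. Put $d=\lfloor s/(q+1)\rfloor\ge s/(4q)$ and $a^0_i=H((i+1)d)$ for $i\ge0$. Let $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $A^d$. Define $a^{l+1}_i=a^l_{i+1}-\lambda_la^l_i$.

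By the Cayley--Hamilton theorem, $a^{q+1}_i=0$ for all $i$. Since $|\lambda_l|\le1$ and $0\le a_i^0\le H(s)$ for $i\le q$, we have $|a^l_0|\le2^lH(s)$ for $l\le q$. Iterating $|a^l_{i+1}|\le|a^l_i|+|a^{l+1}_i|$ gives, for $i\ge q$,
\[
a^0_i\le\sum_{l=0}^q\binom il2^lH(s)\le(2ei/q)^qH(s).
\]
Take $i=\lceil t/d\rceil-1$. Then $H(t)\le a_i^0$ and $q\le i\le4qt/s$. The claim follows because $8e<22$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
\emph{Case 1: $\eta\ge2\pi\gamma/L$.} We use the fact that the iterates stay on a lattice, as in \cite{gonon}. Choose $\ell\in[\gamma/L,2\gamma/L]$ with $\eta/(2\pi\ell)$ an integer. Give every worker the loss $\gamma\ell\sin(u/\ell)$, where $u\in\R$. It is $L$-smooth and at least $-\Delta$. The iterates are $u=-\eta t$, where the derivative is always $\gamma$.

\emph{Case 2: $\eta<2\pi\gamma/L$.} Put $\tau_1=\max\{16\nu,256\epsilon/(rL\eta)\}\le\tau$. Choose $\ell$ such that $h\tau_1\le2\pi\ell\le2h\tau_1$ and $h\tau/(2\pi\ell)$ is an integer. For $u\in\R$ and $v\in\R^2$, define
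\[
\psi(v)=\sqrt{\|v\|^2+\ell^2/4}-\frac\ell2,\qquad\varphi=\frac{z-\psi(v)}\ell,\qquad\tilde f=\gamma u+\frac\gamma{\sqrt r}(z-2\ell\sin\varphi).
\]
We have $0\le\|v\|-\psi(v)\le\ell/2$ and $\|\nabla\psi\|\le1$, and $\nabla\psi$ is $(2/\ell)$-Lipschitz. So $\|\nabla\tilde f\|^2\le14\gamma^2$, and $\nabla\tilde f$ has Lipschitz constant at most $8\gamma/(\sqrt r\ell)\le L/2$.

Let $\chi(x)=x$ for $x\ge-\Delta/2$, let $\chi'=0$ below $-3\Delta/2$, and interpolate $\chi'$ linearly in between. Then $f=\chi\circ\tilde f$ satisfies $f(0)=0$ and $f\ge-\Delta$. Its smoothness constant is at most $L/2+14\gamma^2/\Delta\le L$. Set
\[
f^{(k)}=f-\delta\langle e_k,v\rangle,\qquad e_k=(\cos(2\pi k/K),\sin(2\pi k/K)).
\]

Put $\nu_0=0$ and $\nu_i=\nu$ for $i\ge1$. We claim that for $t=i\tau+s$ with $1\le s\le\tau$, and also for $i=s=0$,
\begin{equation}\label{eq:path}
Y^{(k)}_t=\big(-\eta t,\ h(s-\nu_i)_+e_k,\ ht\big).
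\end{equation}
Whenever $u=-\eta t$ and $z=ht$, we have
\[
|\tilde f|\le2\gamma\ell/\sqrt r\le\gamma\eta\tau_1\le C\nu\epsilon^2/L\le\Delta/2,
\]
so $\nabla f=\nabla\tilde f$. At the point \eqref{eq:path}, $\varphi$ lies modulo $2\pi$ between $0$ and $h\nu/\ell+1/2\le\pi/8+1/2<\pi/3$. Hence
\[
\partial_uf^{(k)}=\gamma,\qquad\partial_zf^{(k)}=\frac\gamma{\sqrt r}(1-2\cos\varphi)<0,\qquad\nabla_vf^{(k)}=-a_te_k,
\]
where $a_t\ge\delta-2\gamma>0$ does not depend on $k$.

Suppose \eqref{eq:path} holds up to time $t$. The next step decreases $u$ by $\eta$ and increases $z$ by $h$. The $v$-gradients have mean zero over the workers. By \eqref{eq:M}, the $v$-momentum is a negative multiple of $e_k$ if $t<\tau$ or $t\bmod\tau\ge\nu$, and is zero otherwise. Each communication resets $v$ to zero. This proves \eqref{eq:path} by induction.

Thus $\bar X_t=(-\eta t,0,ht)$, where $\partial_uf=\gamma$ for every $t$.
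\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
The first term of the maximum follows from \eqref{eq:linear}. For the second, we combine the bias of a majority vote \cite{median} with a chain of orthogonal gradients \cite{carmon}. Put
\[
s_0=\lfloor\tau/8\rfloor,\qquad a=\min\{\gamma,\sqrt r\,\delta H(s_0)/48\}>0,\qquad b=12a/\sqrt r\le\delta H(s_0)/4 .
\]

\emph{Ascent in the $v$-block.} Let $v\in\R$ and $g^v_t=b$. With $k_0=\lfloor K/3\rfloor$, give $K-k_0$ workers the offset $D^{(k)}=-\delta/2$, and give the others $D^{(k)}=\delta(K-k_0)/(2k_0)$. The mean is zero, and the mean square is $\delta^2(K-k_0)/(4k_0)\le\delta^2$.

At local step $s$, the $v$-momentum is $b+H(s)D^{(k)}$, or $b+D^{(k)}$ in the first round. For $s\ge s_0$ it is negative for at least two thirds of the workers. So each round increases $\bar v$ by at least
\[
h\big((\tau-s_0)/3-s_0\big)\ge h\tau/6 .
\]
Every query point is at most $\tau$ steps from the start of its round. Hence $v^{(k)}_t\ge h(t-\tau)/6-h\tau$. This block contributes $bv^{(k)}_t\ge2a\eta(t-7\tau)$ to $\phi^{(k)}_t$.

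\emph{Slow descent in the $u$-block.} Take orthonormal vectors $e_*,e_0,e_1,\dots$, as many as the horizon requires. For $t=(i+\theta)W$ with integer $i$ and $\theta\in[0,1)$, set
\[
d_t=\gamma\big((1-\theta)e_i+\theta e_{i+1}\big),\qquad g^u_t=d_t+ae_* .
\]
Then $\sqrt2\epsilon\le\|g_t\|\le25\epsilon$ and $\|g_{t+1}-g_t\|=\sqrt2\gamma/W\le Lh/16$. Also $\|d_t\|\le\gamma$, and $\langle d_t,d_{t'}\rangle=0$ when $|t-t'|\ge2W$.

Every worker has $u$-momentum $m_t+ae_*$, where $m_t=\sum_jw_jd_{(t-j)_+}$. At step $t$ this block lowers $\phi$ by
\[
\eta\,\frac{\langle d_t,m_t\rangle+a^2}{\sqrt{\|m_t\|^2+a^2}}\le\begin{cases}\eta(\gamma+a),&t<2W,\\ \eta\big(\gamma^2H(2W)/a+a\big),&t\ge2W.\end{cases}
\]

\emph{The total.} Using $a\le\gamma$ and $\tau\le W$, we obtain
\[
\phi^{(k)}_t\ge-16\eta\gamma W-t\eta\big(\gamma^2H(2W)/a-a\big).
\]
By \eqref{eq:W}, $16\eta\gamma W\le C\epsilon^2/L\le\Delta/4$. If $a=\gamma$, the last bracket is nonpositive and Lemma~\ref{lem:stream} gives $T^*=\infty$. Otherwise it gives
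\[
T^*\ge\frac{\Delta a}{4\eta\gamma^2H(2W)}=\frac{T_0}{768}\cdot\frac{\sqrt r\,\delta H(s_0)}{\epsilon H(2W)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $A$. The generating function of the kernel is
\[
F(x)=\sum_jw_jx^j=w_0+x\,\mathbf c^T(I-xA)^{-1}\mathbf b=\frac{P(x)}{\prod_l(1-\lambda_lx)},
\]
where $P$ is a polynomial of degree at most $q$. Put $\Gamma=12^{q+2}$ and $J=\lfloor T_0/(12(q+2)\Gamma)\rfloor$. By \eqref{eq:W} and $N\ge C_q$, we have $J\ge16W$ and $J\ge c_qT_0$.

Choose $\rho>0$ such that $\rho^J\in[1/4,1/2]$ and $F$ has no zero of modulus $\rho$. Consider the arc $\mathcal A=\{\rho e^{i\theta}:|\theta|\le1/U\}$.

\medskip\noindent\textbf{Case 1: some $\zeta\in\mathcal A$ has $\re F(\zeta)\le-|F(\zeta)|/2$.}
Put $\kappa_0=2\gamma/\sqrt r$ and $\kappa=LhU/32$. We show that
\begin{equation}\label{eq:spiral}
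T^*\ge\frac{\kappa J}{8\kappa_0}=\frac{rL\eta UJ}{1024\,\epsilon}\ge c_q\,rNU .
\end{equation}
If $\kappa<4\Gamma\kappa_0$, this follows from \eqref{eq:linear}. So assume $\kappa\ge4\Gamma\kappa_0$.

\emph{A spiral without transients.} We cancel the poles of $F$ by input shaping \cite{singer}. Define
\[
\Pi(x)=\sum_j\Pi_jx^j=\frac1J\sum_{j=1}^J\Big(\frac x\zeta\Big)^j\cdot\prod_{l=1}^q\frac{1-(\lambda_lx)^J}{1-(\lambda_l\zeta)^J},\qquad\psi_t=\sum_{j\le t}\Pi_j\zeta^j .
\]
We have $|\lambda_l\zeta|^J\le1/2$. So each of the last $q$ factors, as a polynomial in $x/\zeta$, has coefficients of total modulus at most $3$. Consequently
\[
\psi_0=0,\qquad|\psi_t|\le3^q,\qquad|\psi_{t+1}-\psi_t|\le3^q/J,\qquad\psi_t=1\ \text{ for }t\ge(q+1)J .
\]

Let $t_1=(q+2)J$, and let $t_2$ be the largest integer with $\kappa_0\rho^{-t_2}\le\kappa$. Then $t_2\ge t_1+J$, because $4^{q+3}\le4\Gamma$. Take $u\in\R$, $v\in\mathbb C=\R^2$, $D^{(k)}=0$, $g^u_t=\gamma$ and
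\[
g^v_t=\begin{cases}\kappa_0\zeta^{-t}\psi_t,&t\le t_2,\\ g^v_{t_2}\big(1-(t-t_2)/U\big)_+,&t>t_2 .\end{cases}
\]
Then $|g^v_t|\le\Gamma\kappa_0$ for $t\le t_1$. For all $t$ we have $|g^v_t|\le\kappa\le16\epsilon$ by \eqref{eq:W}. Since $|1-\zeta|\le2/J+1/U$, for $t<t_2$ we get
\[
|g^v_{t+1}-g^v_t|\le|1-\zeta|\,|g^v_{t+1}|+\kappa_0\rho^{-t}|\psi_{t+1}-\psi_t|\le\kappa\Big(\frac3J+\frac1U\Big)\le\frac{Lh}{16}.
\]
Later increments are at most $\kappa/U$. Thus $g_t$ meets the size conditions of Lemma~\ref{lem:stream}.

Since $g^v_0=0$, the $v$-momentum at time $t\le t_2$ is the coefficient of $x^t$ in $\kappa_0F(x)\Pi(x)/(1-x/\zeta)$. The product $F\Pi$ is a polynomial of degree at most $t_1$, and $\Pi(\zeta)=1$. For $t_1\le t\le t_2$ the momentum is therefore exactly $F(\zeta)g^v_t$. At such a step the $v$-block changes $\phi$ by
\[
-h|g^v_t|\,\frac{\re F(\zeta)}{|F(\zeta)|}\ge\frac{h|g^v_t|}2\ge\frac{h\kappa_0}2=\eta\gamma .
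\]

\emph{The function values.} The $u$-block lowers $\phi$ by $\eta\gamma$ per step. During the first $t_1$ steps, the two blocks together lower $\phi$ by at most $t_1\eta\gamma(1+2\Gamma)\le\Delta/2$. The steps $t_1,\dots,t_2$ do not lower $\phi$.

In the last $J$ of those steps $|g^v_t|\ge\kappa/4$, so the $v$-block gains at least $h\kappa J/8$. Afterwards it loses at most $h\kappa U\le h\kappa J/16$. For $t>t_2$ this gives
\[
\phi_t\ge-\Delta/2+h\kappa J/16-\eta\gamma t .
\]
Hence $\phi_t\ge-\Delta/2$ for all $t\le\kappa J/(8\kappa_0)$, and Lemma~\ref{lem:stream} proves \eqref{eq:spiral}.

\medskip\noindent\textbf{Case 2: $|\arg F|<2\pi/3$ on $\mathcal A$.}
The function $\Phi(z)=F(\rho\frac{1-z}{1+z})$ is rational of degree at most $q$, with $\Phi(0)>0$ and no pole in $\re z\ge0$. It satisfies $|\arg\Phi(i\omega)|<2\pi/3$ for real $|\omega|\le1/(2U)$. Factor it as
\[
\Phi(z)=\Phi(0)\prod_j(1-z/a_j)^{s_j},\qquad s_j=\pm1,
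\]
with at most $2q$ factors. For $\omega>0$, put
\[
\tilde\Phi(\omega)=\Phi(0)\prod_j\max\{1,\omega/|a_j|\}^{s_j},\qquad d(\omega)=-\sum_{|a_j|<\omega}s_j\le q .
\]
Let $\Lambda=30q$. Call $\omega$ \emph{clear} if no $|a_j|$ lies in $[\omega/\Lambda,\Lambda\omega]$. The remaining $\omega$ have measure at most $4q\ln\Lambda$ with respect to $d\omega/\omega$. So every interval $[a,\Lambda'a]$ with $a>0$ and $\Lambda'=\Lambda^{4q+1}$ contains a clear point.

If $\omega$ is clear, then on the circle $|z|=\omega$ we can write
\[
\Phi(z)=Bz^{-d(\omega)}e^{E(z)},\qquad|B|\,\omega^{-d(\omega)}=\tilde\Phi(\omega),\qquad|E(z)|\le\frac{2q}{\Lambda-1}<0.1,
\]
with $B$ constant and $E$ continuous. Suppose also that $\omega\le1/(2U)$. Traverse the boundary of the right half-disk of radius $\omega$ counterclockwise. The argument of $\Phi$ changes by at most $-\pi d(\omega)+0.2$ on the semicircle, and by at most $4\pi/3$ on the diameter. There are no poles inside, so the total change is nonnegative. As $d(\omega)$ is an integer, $d(\omega)\le1$.

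Choose clear points $y\in[1/(2U\Lambda'),1/(2U)]$ and $x\in[yU/(W\Lambda'),yU/W]$. Then
\[
\frac{\Phi(x)}{\Phi(y)}\le2\,\frac{\tilde\Phi(x)}{\tilde\Phi(y)}=2\exp\int_x^yd(\omega)\frac{d\omega}\omega\le2\Lambda^{4q^2}\frac yx\le C_q\frac WU .
\]
Since $x\le1/(2W)$ and $2W\le J$, we have $\Phi(x)\ge(\rho\frac{1-x}{1+x})^{2W}H(2W)\ge cH(2W)$. By Lemma~\ref{lem:growth},
\[
\Phi(y)\le\sum_jw_je^{-2yj}\le\sum_{l\ge0}e^{-l/\Lambda'}H((l+1)U)\le C_qH(U).
\]
These three bounds give $H(2W)\le C_q(W/U)H(U)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
By Lemma~\ref{lem:long}, we may assume $\eta\tau<256\epsilon/(rL)$. Put $s_0=\lfloor\tau/8\rfloor\ge\tau/16$. Lemma~\ref{lem:mask} and \eqref{eq:W} give
\begin{equation}\label{eq:master}
T^*\ge c\sqrt r\,NW\max\Big\{1,\ \frac{\sqrt r\,\delta H(s_0)}{\epsilon H(2W)}\Big\}.
\end{equation}

(a) Nonincreasing weights satisfy $H(s_0)/H(2W)\ge s_0/(2W)$. Hence $T^*\ge c\,rN\tau\delta/\epsilon$.

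(c) Put $\lambda=(\delta/\epsilon)^{1/q}$. By Lemma~\ref{lem:growth}, the second term in the maximum is at least $(\lambda\tau/(704W))^q$. Since $\max\{1,x^q\}\ge x$, we get $T^*\ge c\sqrt rN\lambda\tau$.

(b) Let $U=\lceil\lambda\tau\rceil\le2\lambda\tau$. By \eqref{eq:master}, the bound $T^*\ge c_qrN\lambda\tau$ holds whenever
\begin{equation}\label{eq:goal}
H(2W)\le C_q\lambda^{q-1}\frac W\tau H(s_0).
\end{equation}
If $W\le U$, then \eqref{eq:goal} follows from $H(2W)\le(704W/\tau)^qH(s_0)$. If $W>U$, apply Lemma~\ref{lem:phase}. Its first alternative is the desired bound. Its second alternative, together with $H(U)\le(352U/\tau)^qH(s_0)$, gives \eqref{eq:goal}.

In all three parts, $r\ge n/4$ completes the proof.
\end{proof}

\section{Convergence Analysis Under Heavy-Tailed Noise}
Write $O^{(k)}_t=\msign(M^{(k)}_t)$ and $\Xi^{(k)}_t=G^{(k)}_t-\nabla f^{(k)}(Y^{(k)}_t)$. We first collect four facts.

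\emph{Noise.} Martingale differences $V_i$ in a Euclidean space satisfy $\E\|\sum_iV_i\|\le2\sqrt2\,\E(\sum_i\|V_i\|^p)^{1/p}$ \cite[Lemma~4.3]{liuzhou}. For deterministic coefficients $a_{i,k}$, Jensen's inequality then gives
\begin{equation}\label{eq:noise}
\E\Big\|\sum_{i\ge0,k}a_{i,k}\Xi^{(k)}_i\Big\|\le3\sigma\|a\|_p\le3\sigma\|a\|_\infty^\alpha\|a\|_1^{1/p}.
\end{equation}

\emph{Drift.} Each step has length at most $\sqrt n\eta$. At any time the query points lie within $\sqrt n\eta\tau$ of a common point. Their root-mean-square distance from their mean is therefore at most $\sqrt n\eta\tau$. Hence
\begin{equation}\label{eq:drift}
\frac1K\sum_k\|\nabla f^{(k)}(Y^{(k)}_{t-j})-\nabla f^{(k)}(\bar X_t)\|\le\sqrt nL\eta(\tau+j).
\end{equation}

\emph{Descent.} Since $\bar X_{t+1}=\bar X_t-\eta\bar O_t$, smoothness gives
\begin{equation}\label{eq:descent}
\frac1T\sum_{t<T}\E\langle\nabla f(\bar X_t),\bar O_t\rangle\le\frac\Delta{\eta T}+\frac{nL\eta}2 .
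\end{equation}

\emph{The cascade.} The kernel of Algorithm~\ref{alg} is the law of a sum of $q$ independent geometric variables on $\{0,1,\dots\}$, with parameters $\beta_l$. Thus
\begin{equation}\label{eq:cascade}
\mu\le\sum_l\frac1{\beta_l},\qquad\|w\|_\infty\le\min_l\beta_l,\qquad H(\tau)\le\binom{\tau+q-1}q\prod_l\beta_l .
\end{equation}
The binomial coefficient is at most $\tau^q$, and at most $(6\tau/q)^q$ when $\tau\ge q$.

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Put $D^{(k)}_t=\nabla f^{(k)}(\bar X_t)-\nabla f(\bar X_t)$. In \eqref{eq:M}, substitute
\[
G^{(k)}_{t-j}-\nabla f(\bar X_t)=\big[\nabla f^{(k)}(Y^{(k)}_{t-j})-\nabla f^{(k)}(\bar X_t)\big]+D^{(k)}_t+\Xi^{(k)}_{t-j}.
\]
We bound each contribution in expected norm, averaged over $k$. By \eqref{eq:drift}, the brackets contribute at most $\sqrt nL\eta(\tau+\mu)$. For $t<\tau$, the other terms contribute at most $\delta+\sigma$.

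Now let $t\ge\tau$. Since $\bar D_t=0$, the terms $D_t^{(k)}$ contribute at most $\delta H(\tau)$. By \eqref{eq:noise}, the noise with $j<s$ contributes at most $3\sigma\|w\|_\infty^\alpha H(\tau)^{1/p}$, and the noise with $s\le j<t$ at most $3\sigma(\|w\|_\infty/K)^\alpha$. The remaining noise contributes at most $\sigma\sum_{j\ge t}w_j$, whose sum over $t\ge1$ is $\sigma\mu$. Averaging over $t$ proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
\begin{proof}
It suffices to prove $\mathcal G_T\le C\epsilon$, since we may then replace $\epsilon$ by $\epsilon/C$. The hypothesis gives $\delta+\sigma\le\epsilon N$, $N\ge1$ and $\lambda:=(\delta/\epsilon)^{1/q}\ge1$. Set
\[
\beta_1=\dots=\beta_{q-1}=\frac q{6\lambda\tau},\qquad\beta_q=\frac q{6\sqrt n\lambda\tau},\qquad\eta=\frac\epsilon{nL\lambda\tau},\qquad T=\tau\lceil3nN\lambda\rceil .
\]
We will take $\tau\ge q$ large. Below, $o(1)$ denotes a term that tends to zero as $\tau\to\infty$, uniformly over instances. By \eqref{eq:cascade}, $\mu\le6\sqrt n\lambda\tau$, $\|w\|_\infty=o(1)$ and $\delta H(\tau)\le\epsilon/\sqrt n$. Lemma~\ref{lem:track} gives
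\begin{equation}\label{eq:E}
\mathcal E\le C\epsilon+o(1).
\end{equation}

\emph{Step 1: comparing consecutive rounds.} Let $\vartheta=1-(1-\beta_q)^\tau$, the probability that the last geometric variable is below $\tau$. Then
\[
H(\tau)\le\vartheta,\qquad1/\vartheta\le1+1/(\beta_q\tau)\le7\sqrt n\lambda .
\]
Let $\hat w$ be the law of the sum conditioned on that event. Its mean is at most $7\lambda\tau$, and $\|\hat w\|_\infty\le\beta_q/\vartheta=o(1)$. By memorylessness, $w_j=\vartheta\hat w_j+(1-\vartheta)w_{j-\tau}$, where weights with negative index are zero.

Put $E^{(k)}_t=M^{(k)}_t-\bar M_t$. For $t\ge2\tau$ we obtain
\begin{gather}
M^{(k)}_t-(1-\vartheta)M^{(k)}_{t-\tau}=\vartheta\big(\nabla f(\bar X_t)+Z^{(k)}_t\big),\label{eq:energy}\\
Z^{(k)}_t=\Big[\sum_j\hat w_j\bar G_{t-j}-\nabla f(\bar X_t)\Big]+\frac{E^{(k)}_t-(1-\vartheta)E^{(k)}_{t-\tau}}\vartheta .\notag
\end{gather}
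By \eqref{eq:noise} and \eqref{eq:drift}, the bracket has expected norm at most
\[
8\epsilon/\sqrt n+o(1)+\sigma\sum_{j\ge t}\hat w_j .
\]
The last term, summed over $t\ge1$ and divided by $T$, is at most $7\sigma\lambda\tau/T\le3\epsilon/n$.

With $s=t\bmod\tau$, equation \eqref{eq:M} gives $E^{(k)}_t=\sum_{j<s}w_j(G^{(k)}_{t-j}-\bar G_{t-j})$. The same formula, with the same $s$, holds at time $t-\tau$. Apply \eqref{eq:noise} and \eqref{eq:drift} with lags at most $2\tau$. In expected norm averaged over $k$, both $E^{(k)}_t$ and $E^{(k)}_{t-\tau}$ are within
\[
6H(\tau)\sqrt nL\eta\tau+o(1)\le6\vartheta\epsilon/\sqrt n+o(1)
\]
of $H(s)D^{(k)}_t$. In the same sense, the fraction in $Z^{(k)}_t$ is at most $\delta H(\tau)+12\epsilon/\sqrt n+o(1)$. Since $\|\cdot\|_*\le\sqrt n\|\cdot\|$,
\begin{equation}\label{eq:Z}
\frac1{TK}\sum_{t=2\tau}^{T-1}\sum_k\E\|Z^{(k)}_t\|_*\le C\epsilon+o(1).
\end{equation}

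\emph{Step 2: telescoping.} Take the inner product of \eqref{eq:energy} with $O^{(k)}_t$, whose spectral norm is at most one. This gives
\begin{equation}\label{eq:tele}
\langle\nabla f(\bar X_t),O^{(k)}_t\rangle\ge\|M^{(k)}_t\|_*+\frac{1-\vartheta}\vartheta\big(\|M^{(k)}_t\|_*-\|M^{(k)}_{t-\tau}\|_*\big)-\|Z^{(k)}_t\|_* .
\end{equation}
Let $m_t=\frac1K\sum_k\E\|M^{(k)}_t\|_*$. Before time $2\tau$, all iterates are within $2\epsilon/L$ of $X_0$, and $\|\nabla f(X_0)\|\le\sqrt{2L\Delta}$. For $t<2\tau$, both $m_t$ and $\|\nabla f(\bar X_t)\|_*$ are therefore at most
\[
\sqrt n\big(\sqrt{2L\Delta}+2\epsilon+\delta+\sigma\big)\le5\sqrt n\,\epsilon N .
\]
Average \eqref{eq:tele} over $k$ and sum over $2\tau\le t<T$. The differences telescope. Using \eqref{eq:descent} and \eqref{eq:Z},
\[
\frac1T\sum_{t<T}m_t\le\frac\Delta{\eta T}+\frac{nL\eta}2+\Big(4+\frac1\vartheta\Big)\frac{5\sqrt n\,\epsilon N\tau}T+C\epsilon+o(1)\le C\epsilon+o(1).
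\]
Finally, $\mathcal G_T\le\frac1T\sum_{t<T}m_t+\mathcal E$. Apply \eqref{eq:E}, and take $\tau$ so large that the $o(1)$ terms are below $\epsilon$. The number of rounds is $\lceil3nN\lambda\rceil$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:free}.}
\begin{proof}
For any matrices $G$ and $M$,
\[
\langle G,\msign(M)\rangle\ge\|M\|_*-\|M-G\|_*\ge\|G\|-2\sqrt n\|M-G\| .
\]
So \eqref{eq:descent} gives $\mathcal G_T\le\Delta/(\eta T)+nL\eta/2+2\sqrt n\,\mathcal E$.

Put $a=(KT)^{-1/4}$, so that $a\le1/K$, $\eta=Ka^3$ and $\beta=Ka^2\le a$. Then $\tau=\lfloor a^{1/q}/\beta\rfloor\ge1$ and $T/\tau\le2a^{-2-1/q}$. By \eqref{eq:cascade}, $\tau+\mu\le(q+1)/\beta$ and $H(\tau)\le(\beta\tau)^q\le a\le1/K$. In particular, $H(\tau)^{1/p}\le K^{-\alpha}$. Lemma~\ref{lem:track} yields
\[
\mathcal E\le(q+1)\big(\sqrt nLa+(\delta+\sigma)a^2\big)+\delta a+6\sigma a^{2\alpha}.
\]
Together with $\eta T=1/a$ and $\eta\le a$, this proves the theorem.
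\end{proof}

\paragraph{Proof of Corollary~\ref{cor}.}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}, whose kernel for $q=1$ lies in $\mathcal W_\downarrow$. For $\tau\ge16(q+1)$ the lower bounds are Theorem~\ref{thm:lower}, where we read $q=1$ for $\mathcal W_\downarrow$.

For shorter periods we use the lower bound of \cite{arjevani}, which states the following. If $\epsilon\le c\sqrt{L\Delta}$ and the dimension is large enough, every randomized algorithm needs at least $cL\Delta\sigma^2/\epsilon^4$ stochastic gradients in the worst case to output $X$ with $\E\|\nabla f(X)\|\le\epsilon$. Here $f$ is $L$-smooth with initial gap at most $\Delta$, and the gradients are unbiased with variance at most $\sigma^2$.

Giving such a problem to all workers yields an instance for every $p\le2$. An $\epsilon$-accurate run that outputs a uniformly random $\bar X_t$ is such an algorithm, and it uses at most $KT$ gradients. For $\tau<16(q+1)$ this gives
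\[
\frac T\tau\ge\frac{cL\Delta\sigma^2}{K(q+1)\epsilon^4},
\]
which exceeds the claimed lower bounds for small $\epsilon$.

For the last statement, Theorem~\ref{thm:upper} shows that $q=\Omega(\log(1/\epsilon))$ suffices. Conversely, let $q\le\ln(1/\epsilon)$ and let $\epsilon$ be small. Theorem~\ref{thm:lower}(c) and the preceding display give $\mathcal R(\mathcal W_q)\ge cN(\delta/\epsilon)^{1/q}$. This is $O(\epsilon^{-2})$ only if $q=\Omega(\log(1/\epsilon))$.
\end{proof}

\end{document}
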